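# Three Minimax Exponents for a Constant Coefficient with Rough Nuisance Functions and Arbitrary Design

Claude

*Autonomous unpublished manuscript*

The constant coefficient of a semivarying coefficient model is a smooth function of the conditional moments given the index variable, and this function has the same value at every point. We study all parameters of this form when the conditional moments are $s$-Hölder on $[0,1]^d$, $0<s\le1$, and the distribution of the index is arbitrary. Locally, outside a nowhere dense set of moment values, only three minimax exponents occur, and the level sets of the function decide among them. The exponent is $1/2$ for hyperplanes. It is $\min\{1/2,\,4s/(4s+d)\}$ for curved level sets that have third-order contact with quadrics. In all other cases it is $\min\{1/2,\,4s/(4s+d),\,10s/(4s+3d)\}$. The last term is active when $s<d/12$. There our lower bound is sharp up to a factor $n^{-\epsilon}$, and it uses bounded design densities that may vanish. Under a uniform design this term is absent. Over covariate distributions with $s$-Hölder conditional second moments, the linear model has the second exponent with one varying coefficient and the third with two or more.

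*AMS 2020 subject classifications:* 62G05; 62G08; 62G20; 62C20.

*Key words and phrases:* semivarying-coefficient models; optimal rate of convergence; random design; higher-order bias correction; Fubini cubic form; Bernstein inequality.

## 1. INTRODUCTION

Varying-coefficient models let the effect of a covariate change with an index variable while keeping a linear structure; see Hastie and Tibshirani (1993) and Fan and Zhang (1999). If one effect does not change, we obtain the semivarying coefficient model

$$Y=\sum_{j=1}^p a_j(U)X_j+\theta Z+\varepsilon,\qquad E(\varepsilon\mid U,X_1,\dots,X_p,Z)=0. \tag{1.1}$$

Zhang, Lee and Song (2002) estimated $\theta$ by averaging local fits computed with a small bandwidth. They obtained the root-$n$ rate for smooth coefficient functions and a smooth design density, and their simulations suggested that the smoothness of the $a_j$ has no effect on the linear part. Efficient estimators under similar conditions were given by Xia, Zhang and Tong (2004), Fan and Huang (2005) and Ahmad, Leelahanon and Li (2005). These results leave open how well $\theta$ can be estimated when the coefficient functions and the design are rough.

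The question is not special to (1.1). Averaging local fits uses only the relation

$$F\{\mu(u)\}=\theta\quad\text{for all }u\in[0,1]^d,\qquad \mu(u)=E(W\mid U=u), \tag{1.2}$$

where $W$ is an observed vector and $F$ is a known smooth function. In (1.1), $W$ consists of the products that enter the normal equations. A constant conditional variance, a constant odds ratio and a constant probit effect have the same form.

For $s$-Hölder $\mu$, earlier work points to the rate $n^{-1/2}+n^{-4s/(4s+d)}$. It is the rate for quadratic integral functionals, and a cubic term does not make it worse (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). Robins *et al.* (2008, Section 4) showed that close pairs of observations attain it for a constant variance when $s<1$, with no smoothness of the design density. Related lower bounds are due to Robins *et al.* (2009), Shen *et al.* (2020) and Kennedy *et al.* (2024). Aronow and Lopatto (2026) proved that this is the exact rate for a constant variance under rough design when $s\le1$, and that it fails when $1<s<d/4$. Hou and Li (2026) studied the role of design smoothness for conditional treatment effects.

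In this paper we determine the minimax exponent for (1.2), for $0<s\le1$ and an arbitrary distribution of $U$, near every moment value outside a nowhere dense set. The familiar rate holds for all such $s$ when the level sets of $F$ are curved and osculate quadrics to third order, as they do for a variance. For every other curved level set, a rough design slows the rate to $n^{-10s/(4s+3d)+o(1)}$ when $s<d/12$. No further exponent occurs, however complicated $F$ is. Model (1.1) has the new rate as soon as $p\ge2$, in the worst case over covariate distributions with $s$-Hölder conditional second moments.

The main step is the lower bound. We do not construct least favourable priors explicitly. We show that a Bernstein-type inequality for the means of all statistics forces such priors to exist, and we derive this inequality from a cubic polynomial identity.

## 2. ESTIMATION PROCEDURE AND ITS PROPERTIES

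The technical conditions (1)–(4) are listed in the Appendix. Conditions (1)–(3) say that $U$ has an arbitrary distribution, that $W\in\mathbb R^N$ has bounded conditional second moments, that $\mu$ is $s$-Hölder with $0<s\le1$ and takes values in a compact set $\mathcal K$, and that $F$ is smooth with nonzero gradient. Let $\mathcal R_n$ be the minimax root mean squared error for $\theta$ over this class, and put

$$\lambda_2=\min\Big\{\frac12,\ \frac{4s}{4s+d}\Big\},\qquad \lambda_3=\min\Big\{\lambda_2,\ \frac{10s}{4s+3d}\Big\}.$$

Note that $\lambda_3<\lambda_2$ exactly when $s<d/12$.

At a point $b$ we write

$$F(b+v)=F(b)+F_1(v)+F_2(v)+F_3(v)+O(|v|^4),$$

where $F_k$ is homogeneous of degree $k$. Square brackets denote the associated symmetric multilinear form. The symbols $(F_1)$ and $(F_1,F_2)$ denote ideals of polynomials in $v$.

We say that the *quadric condition* holds if there are a linear form $w_1$ and a quadratic form $w_2$, depending smoothly on $b$ in a neighbourhood of $\mathcal K$, such that

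$$F_3+w_1F_2+w_2F_1=0. \tag{2.1}$$

It holds, for example, if $F=Q_1/Q_2$ with polynomials of degree at most two and $Q_2\neq0$. In that case take $1+w_1(v)+w_2(v)=Q_2(b+v)/Q_2(b)$.

### 2.1. *Estimation Procedure for the Constant Coefficient*

Under the quadric condition put $w=1+w_1+w_2$. Otherwise put $w=1$. We extend $F$, $w_1$ and $w_2$ from a neighbourhood of $\mathcal K$ to smooth functions of $b$ with compact support. Fix an integer $J\ge\max(2d/s,16)$. All cubes in this section are dyadic.

In the first step we form a pilot estimator and small blocks of observations. Partition $[0,1]^d$ into at most $n^{1/2}$ large cubes with side of order $n^{-1/(2d)}$. Discard those with fewer than $n^{1/4}$ observations. In each remaining large cube, set aside every second observation and split these into $\lfloor n^{1/8}\rfloor$ nearly equal groups. Let $\hat b$ be the coordinatewise median of the group means of $W$, truncated to a box containing $\mathcal K$.

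Next take small cubes of side $H\asymp n^{-1/d}$ with $H^{-d}\le n/\{8(J+3)\}$. In each small cube, divide the unused observations, in the order of their indices, into blocks of size $J+3$. This gives at least $cn$ blocks.

In the second step we compute a raw estimator from each block $W_1,\dots,W_{J+3}$. For a function $G(v;b)$ with Taylor forms $G_k$ in $v$ at $v=0$, let

$$A_G(b)=G_0+G_1\Big[\frac{W_1+W_2}{2}-b\Big]+G_2[W_1-b,W_2-b]+G_3[W_1-b,W_2-b,W_3-b]. \tag{2.2}$$

Let $\tilde A_G$ be the Taylor polynomial of degree $J$ of $b\mapsto A_G(b)$ at $\hat b$. Define

$$\Psi_G=\frac1{J!}\sum_{\emptyset\ne I\subset\{4,\dots,J+3\}}(-1)^{J-|I|}\,|I|^J\,\tilde A_G(\bar W_I), \tag{2.3}$$

where $\bar W_I$ is the mean of $W_i$ over $i\in I$. By the polarization identity, (2.3) is the polar form of $\tilde A_G$ evaluated at $W_4,\dots,W_{J+3}$. It is therefore affine in each $W_i$, and the weights in (2.3) sum to one. We use $G=F(b+v)w(v)$ and $G=w(v)$, and write the results as $\Psi_{Fw}$ and $\Psi_w$.

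In the third step we average over selected blocks. Take bandwidths $h_1\le h_2\le H$. A block is retained if $U_1,U_2$ lie in one cube of side $h_1$ and $U_1,U_2,U_3$ lie in one cube of side $h_2$. The final estimator is

$$\hat\theta=\sum_{\rm retained}\Psi_{Fw}\Big/\sum_{\rm retained}\Psi_w .$$

It is set to zero if the denominator vanishes, and is truncated to a bounded interval containing $F(\mathcal K)$.

For a target rate $r=n^{-\lambda}$ we choose

$$h_1\asymp\min\{H,\ r^{1/(2s)}\},\qquad h_2\asymp\min\{H,\ (rH^{-2s})^{1/s}\}. \tag{2.4}$$

**THEOREM 1.** *Under conditions (1)–(3), the estimator with $w=1$ and $\lambda=\lambda_3$ has root mean squared error at most $Cn^{-\lambda_3}$. If the quadric condition also holds, the estimator with $w=1+w_1+w_2$, $\lambda=\lambda_2$ and $h_2=H$ has root mean squared error at most $Cn^{-\lambda_2}$.*

All proofs are in the Appendix. When $s<d/12$, the first estimator uses two different bandwidths, and both are far below the typical spacing of the design points.

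### 2.2. *Lower Bounds and the Three Types*

Condition (4) fixes an interior point $\mu_0$ of $\mathcal K$ that is also interior to a simplex of possible values of $W$.

**THEOREM 2.** *Under conditions (1)–(4), the following bounds hold for all large $n$. They remain true if $U$ is required to have a density bounded by $3$.*

(i) $\mathcal R_n\ge cn^{-1/2}$.

(ii) *If $F_2\notin(F_1)$ at $\mu_0$, then $\mathcal R_n\ge cn^{-\lambda_2}$.*

(iii) *If $F_2\notin(F_1)$ and $F_3\notin(F_1,F_2)$ at $\mu_0$, and $s<d/12$, then for every $\epsilon>0$,*

$$\mathcal R_n\ge c_\epsilon\, n^{-10s/(4s+3d)-\epsilon}.$$

Part (ii) adapts a known construction (Robins *et al.*, 2009; Shen *et al.*, 2020). Part (iii) is the main result.

We call a point $\mu_0$

- *type I* if $F_2\in(F_1)$ throughout a neighbourhood of $\mu_0$;
- *type II* if $F_2\notin(F_1)$ at $\mu_0$ and $F_3\in(F_1,F_2)$ throughout a neighbourhood of $\mu_0$;
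- *type III* if $F_2\notin(F_1)$ and $F_3\notin(F_1,F_2)$ at $\mu_0$.

**THEOREM 3.** *The points of types I, II and III form an open dense subset of the domain of $F$. Assume conditions (1)–(4), with $\mathcal K$ a sufficiently small closed ball centred at $\mu_0$. Then*

$$\mathcal R_n\asymp n^{-1/2}\ \text{ for type I},\qquad \mathcal R_n\asymp n^{-\lambda_2}\ \text{ for type II},\qquad \mathcal R_n=n^{-\lambda_3+o(1)}\ \text{ for type III}.$$

*For type III and $s\ge d/12$ the term $o(1)$ can be dropped, up to constant factors.*

The class of $F_3$ modulo $(F_1,F_2)$ is the Fubini cubic form of the level set. It vanishes automatically for plane curves with nonzero curvature. For $N\ge3$ and a nondegenerate second fundamental form, it vanishes identically only on quadrics. This is the Maschke–Pick–Berwald theorem (see Nomizu and Sasaki, 1994), which our proofs do not use.

By Theorems 1 and 2, a single point of type III satisfying condition (4) gives the exponent $\lambda_3$ over all of $\mathcal K$, whatever the size of $\mathcal K$.

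### 2.3. *An Estimation Procedure for the Uniform Design*

The third exponent is caused by the unknown design. Informally, close pairs are sampled in proportion to the square of the design density, and close triples in proportion to its cube. The cubic bias of the pairs therefore cannot be corrected by a separate average over triples. For a uniform design it can, by an argument like those used for cubic integral functionals.

Take $G=F(b+v)$. Let $\Psi^{(2)}$ be (2.3) computed from the first three terms of (2.2), and let $\Psi^{(3)}$ be (2.3) computed from the last term. Choose $h_1$ by (2.4) with $\lambda=\lambda_2$, and let $h_2\asymp(h_1H)^{1/2}$. Let $I_2$ indicate that $U_1,U_2$ share a cube of side $h_1$, and let $I_3$ indicate that $U_1,U_2,U_3$ share a cube of side $h_2$. Define $\tilde\theta$ as the truncated average over all blocks of

$$(H/h_1)^dI_2\Psi^{(2)}+(H/h_2)^{2d}I_3\Psi^{(3)}. \tag{2.5}$$

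**THEOREM 4.** *Under conditions (1)–(3), if $U$ is uniform on $[0,1]^d$, then $\tilde\theta$ has root mean squared error at most $Cn^{-\lambda_2}$, for every $F$.*

Thus at points of type III with $s<d/12$, ignorance of the design costs a power of $n$, even though $s\le1$.

## 3. EXAMPLES

The type can often be read off from straight lines through $\mu_0$. If $F-F(\mu_0)$ vanishes to order exactly two along some line, then $F_2\notin(F_1)$. If it vanishes to order exactly three along some line, then $F_3\notin(F_1,F_2)$.

**EXAMPLE 1** (the semivarying coefficient model). In (1.1) put $V=(X_1,\dots,X_p,Z)^T$ and $\Omega(u)=E(VV^T\mid U=u)$. Consider the class in which

- $U$ has an arbitrary distribution on $[0,1]^d$;
- the $a_j$ and $\Omega$ are $s$-Hölder with a fixed constant, where $0<s\le1$;
- the eigenvalues of $\Omega(u)$ lie in $[1/M,M]$;
- $|\theta|$, the $|a_j|$ and $E(|V|^4+\varepsilon^4\mid U)$ are at most $M$.

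**THEOREM 5.** *Let $M$ be large enough, depending on $p$. Over this class, the minimax root mean squared error for $\theta$ is of order $n^{-\lambda_2}$ if $p=1$, and is $n^{-\lambda_3+o(1)}$ for every fixed $p\ge2$.*

The case $p=1$ is essentially known from the work cited in Section 1. A second varying coefficient changes the exponent when $s<d/12$, and further ones do not.

**EXAMPLE 2** (a binary treatment and a binary response). Suppose that

$$P(Y=1\mid Z,U)=\varphi\{a(U)+\theta Z\},\qquad Z\in\{0,1\},$$

where $\varphi$ is smooth with $\varphi'>0$. Both $a(u)$ and $\pi(u)=P(Z=1\mid U=u)$ are unknown and $s$-Hölder. Let $\mu$ be the vector of cell probabilities of $(Z,Y)$, and let $p_0,p_1$ be the two response probabilities. A level set of $F$ is given by $p_1=\varphi_\theta(p_0)$, where $\varphi_\theta=\varphi(\varphi^{-1}(\cdot)+\theta)$.

At a given point, replace $\varphi_\theta$ by the Möbius map that agrees with it to second order. This gives a nonsingular quadric that has second-order contact with the level set, so $F_2\notin(F_1)$. One of the two lines of the quadric through the point has $p_0$ varying. Along it, $F-\theta$ vanishes to order exactly three if the Schwarzian derivative $\mathcal S\varphi_\theta$ is nonzero. By the chain rule,

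$$(\mathcal S\varphi_\theta)\{\varphi(a)\}\,\varphi'(a)^2=\mathcal S\varphi(a+\theta)-\mathcal S\varphi(a).$$

For the identity, log and logit links, $\varphi_\theta$ is itself a Möbius map, and every interior point is of type II. For the probit link, $\mathcal S\varphi(x)=-1-x^2/2$, and every point with $\theta(2a+\theta)\ne0$ is of type III. Hence, in the local setting of Theorem 3, a constant probit effect is polynomially harder to estimate than a constant odds ratio when $s<d/12$.

## 4. FINAL REMARKS

The results have the following limits. We treat $0<s\le1$, with the same known $s$ for all conditional moments. The lower bound in Theorem 2(iii) gives the exponent but not the exact order. Theorem 3 does not cover exceptional points such as inflection points, although Theorem 1 applies there.

The least favourable design densities vanish on gaps, as in Shen *et al.* (2020). We have not proved Theorem 2(iii) for densities that are also bounded away from zero, which is the class used by Aronow and Lopatto (2026) for the variance.

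Lemma 2 below is not tied to (1.2). It may be useful in other problems where least favourable priors are hard to write down.

## APPENDIX

We use the following technical conditions.

(1) The pairs $(U_i,W_i)$, $i=1,\dots,n$, are independent copies of $(U,W)$. The distribution of $U$ on $[0,1]^d$ is arbitrary. The vector $W$ takes values in a given set $\mathcal W\subset\mathbb R^N$, and $E(|W|^2\mid U)\le M$.

(2) The function $\mu$ maps $[0,1]^d$ into a compact set $\mathcal K$, and $|\mu(u)-\mu(u')|\le L|u-u'|^s$, where $L>0$ and $0<s\le1$.

(3) The function $F$ is infinitely differentiable with nonzero gradient on an open set containing $\mathcal K$, and (1.2) holds.

(4) The point $\mu_0$ is interior to $\mathcal K$ and to a simplex whose $N+1$ vertices lie in $\mathcal W$ and have squared norm at most $M$.

The constants $c$ and $C$ do not depend on $n$ or on the distribution within the class.

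Near $\mu_0$, choose coordinates $\mu=(a,y)$ with $\partial F/\partial y\ne0$ and with $a=0$ at $\mu_0$. Solve $F(a,y)=F(\mu_0)+t$ as $y=g(t,a)$. Let $q_{t,a}$ and $c_{t,a}$ be the quadratic and cubic Taylor forms of $g(t,\cdot)$ at $a$.

**LEMMA 1.** (i) *At any point, $F_2\in(F_1)$ if and only if $q=0$, and $F_3\in(F_1,F_2)$ if and only if $q$ divides $c$.*

(ii) *If $\mu_0$ is of type III, there are points arbitrarily close to it near which there is a smooth complex vector field $v(t,a)$ with $q_{t,a}(v)=0$ and $c_{t,a}(v)\ne0$.*

*Proof.* The vectors $V=(v,Dg\,v)$ form the hyperplane $F_1=0$. Expanding $F\{a+v,g(t,a+v)\}=\text{const}$ gives

$$F_2(V)=-F_y\,q(v),\qquad F_3(V)=-F_y\,c(v)-2F_2[V,e_y]\,q(v),$$

where $e_y$ is the last unit vector. This proves (i). It also shows that type III is an open condition, because multiplication by a nonzero $q$ is injective.

Suppose that the Hessian of $g(0,\cdot)$ has rank at most one near $0$. Choose linear coordinates in which $q_{0,0}$ is a multiple of $v_1^2$. Differentiating $g_{11}g_{jk}-g_{1j}g_{1k}=0$ at $0$ gives $g_{jkl}=0$ for all $j,k>1$ and all $l$. Then $v_1^2$ divides $c_{0,0}$, a contradiction.

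So there are nearby points of type III at which $q$ has rank at least two. There $q$ is squarefree over $\mathbb C$. By the Nullstellensatz, $c$ does not vanish identically on $\{q=0\}$. The points with $\nabla q\ne0$ are dense in this cone, so one of them has $c\ne0$. The implicit function theorem extends it to a smooth field. ∎

The next lemma concerns the convex hulls in the method of Le Cam (1973). For other dual forms of that method see Polyanskiy and Wu (2019).

**LEMMA 2.** *Let $\Xi$ be compact and let $\mathcal H$ be a finite-dimensional Hilbert space. Let $\mathcal L_{t,\omega}\in\mathcal H$ be continuous in $(t,\omega)\in[0,\Delta]\times\Xi$ and continuously differentiable in $t$, with $\|\mathcal L_{t,\omega}\|\le C_0$. Suppose that $\langle T_0,\mathcal L_{t,\omega}\rangle\equiv1$ for some unit vector $T_0$. Suppose also that $\Lambda\Delta\le1/2$ and that, for all $T\in\mathcal H$, $t$ and $\omega$,*

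$$|\partial_t\langle T,\mathcal L_{t,\omega}\rangle|\le\Lambda\sup_{\omega'\in\Xi}|\langle T,\mathcal L_{t,\omega'}\rangle|+\rho\|T\|. \tag{A.1}$$

*Then the convex hulls of $\{\mathcal L_{0,\omega}\}$ and $\{\mathcal L_{\Delta,\omega}\}$ are at distance at most $2(1+C_0)\Delta\rho$.*

*Proof.* Let the distance be $d_0>0$. Take a unit vector separating the two hulls by $d_0$ and subtract a multiple of $T_0$. This gives $T$ with $\|T\|\le1+C_0$ and

$$\langle T,\mathcal L_{0,\omega}\rangle\le0,\qquad \langle T,\mathcal L_{\Delta,\omega}\rangle\ge d_0\qquad\text{for all }\omega.$$

Each function $t\mapsto\langle T,\mathcal L_{t,\omega}\rangle$ therefore has a zero in $[0,\Delta]$. Put $S=\sup_{t,\omega}|\langle T,\mathcal L_{t,\omega}\rangle|$. Integrating (A.1) from that zero gives $S\le\Delta(\Lambda S+\rho\|T\|)$. Hence $d_0\le S\le2\Delta\rho\|T\|$. ∎

### Proof of Theorem 1

Put $D=H^s$. Since $\lambda\le4s/d$, we have $D^4\le Cr$. In particular (2.4) is compatible with $h_1\le h_2$.

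Condition on all the $U_i$. By Chebyshev's inequality, each coordinate of a group mean is within $C(n^{-s/(2d)}+n^{-1/16})$ of that of $\mu(u)$, for all $u$ in its large cube, with probability at least $3/4$. By Hoeffding's inequality for the medians and a union bound,

$$|\hat b-\mu(u)|\le C(n^{-s/(2d)}+n^{-1/16}) \tag{A.2}$$

holds in all remaining large cubes, except on an event of probability $O(n^{-2})$. Since $\hat\theta$ is bounded, we may condition on pilots that satisfy (A.2).

Take $G(v;b)=\{F(b+v)-\theta\}w(v)$, so that $\Psi_G=\Psi_{Fw}-\theta\Psi_w$. Consider a retained block and a fixed $b$ within $CD$ of the values of $\mu$ in its small cube. Put $e_i=\mu(U_i)-b$. By (1.2), $G(e_i;b)=0$. Thus

$$G_0+G_1[e_i]=-G_2(e_i)-G_3(e_i)+O(D^4).$$

Averaging over $i=1,2$ and substituting in (2.2) gives

$$EA_G(b)=-\tfrac12G_2(e_1-e_2)+G_3[e_1,e_2,e_3]-\tfrac12\{G_3(e_1)+G_3(e_2)\}+O(D^4). \tag{A.3}$$

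The right side is $O(h_1^{2s}+D^2h_2^s+D^4)$. Under the quadric condition $G_3=0$, and the middle term is absent. In both cases it is $O(r)$. Similarly $EA_w(b)=1+O(D)$.

Since (2.3) is affine in each $W_i$, its conditional mean is obtained by replacing $W_i$ with $\mu(U_i)$. The averages of these means over $I$ are admissible values of $b$. By (A.2) and the choice of $J$, replacing $\tilde A_G$ by $A_G$ at these values changes the mean by $O(n^{-1})$. Therefore

$$E\Psi_G=O(r),\qquad E\Psi_w=1+o(1).$$

Both conditional variances are bounded, again because (2.3) is multi-affine. Different blocks are conditionally independent.

Let $n_1\ge1$ blocks be retained, and let $\bar\Psi_G$ and $\bar\Psi_w$ be the averages over them. Then

$$|\hat\theta-\theta|\le2|\bar\Psi_G|+C\,1\{|\bar\Psi_w-1|>1/2\}.$$

So the conditional mean squared error is $O(r^2+1/n_1)$.

Now condition only on the small cube containing each $U_i$. Let $P$ be the conditional distribution of $U$ in a small cube. Let $E$ range over its subcubes of side $h_2$, and $E'$ over those of side $h_1$. By Jensen's inequality, a block is retained with probability

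$$\sum_EP(E)\sum_{E'\subset E}P(E')^2\ge(h_1/h_2)^d\sum_EP(E)^3\ge(h_1h_2/H^2)^d .$$

These events are independent over blocks. Hence, with $n_*=n(h_1h_2/H^2)^d$, we have $n_1\ge cn_*$ except with probability $O(1/n_*)$. The mean squared error is thus $O(r^2+1/n_*)$.

By (2.4),

$$n_*\asymp n\,\min\{1,\ nr^{d/(2s)}\}\,\min\{1,\ n^3r^{d/s}\}.$$

This is at least $cr^{-2}$ when $\lambda$ does not exceed any of

$$\frac12,\qquad\frac{4s}{4s+d},\qquad\frac{4s}{2s+d},\qquad\frac{10s}{4s+3d},$$

that is, when $\lambda\le\lambda_3$. If $h_2=H$, the last factor of $n_*$ is absent and $\lambda\le\lambda_2$ suffices. ∎

### Proof of Theorem 2(i) and (ii)

Throughout the proof of Theorem 2, $W$ takes values in the vertices of the simplex in condition (4). Its law $P_\mu$ is then affine in $\mu$, with all probabilities bounded below near $\mu_0$.

We repeatedly specify $a$ on well separated sets and extend it to $[0,1]^d$ by coordinatewise Hölder extension and truncation. We then set $\mu=(a,g(t,a))$. If $a$ is small and has a small Hölder constant, conditions (2) and (3) hold with $\theta=F(\mu_0)+t$.

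Part (i) follows by comparing two constant functions $\mu$ that differ by $cn^{-1/2}\nabla F(\mu_0)$.

For part (ii) we may assume $s<d/4$. Choose a real vector $e$ with $q_{0,0}(e)\ne0$. Divide $[0,1]^d$ into cubes of side $h\asymp n^{-2/(4s+d)}$. Shrink each about its centre to two thirds of its volume, and let $U$ be uniform on the union.

Put $\delta=c_1h^s$ and $\mu_\pm=(\pm\delta e,\,g(0,\pm\delta e))$. Under the first hypothesis, $\mu=\mu_\pm$ with an independent fair sign on each cube. Under the second, $\mu\equiv\bar\mu=(\mu_++\mu_-)/2$. The two values of $\theta$ differ by an amount of order $\delta^2$.

For a cube containing $k$ observations, the chi-squared divergence is

$$\tfrac12\{(1+\kappa)^k+(1-\kappa)^k\}-1\le k(k-1)\kappa^2e^{k\kappa},\qquad \kappa=\chi^2(P_{\mu_+},P_{\bar\mu})=O(\delta^2).$$

Since $nh^d\le1$, the squared Hellinger distance between the two mixtures is $O(n^2h^d\delta^4)=O(c_1^4)$. Le Cam's two-point bound gives (ii). ∎

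### Proof of Theorem 2(iii)

Varying the design density to separate configurations of design points, and the Poisson reweighting in Step 2, are ideas used by Aronow and Lopatto (2026).

By Lemma 1 we may move $\mu_0$ slightly and assume that, near $(t,a)=(0,0)$, there are a real vector $e$ and a smooth complex field $v$ with

$$q_{t,a}(e)\ne0,\qquad q_{t,a}(v)=0,\qquad c_{t,a}(v)\ne0 .$$

Fix a large integer $m$. Constants may now depend on $m$. Let $R$ be the least integer with

$$R(4s+3d)\ge2d(5m+7), \tag{A.4}$$

and put

$$K=\lfloor R/2\rfloor-m-1,\qquad K'=R-3m-3,\qquad B=\lceil n^{1/(dm)}\rceil,\qquad \ell_l=B^{-m-1-l}.$$

Since $s<d/12$, the ratio $R/m$ tends to a limit in $(3,10/3)$ as $m\to\infty$. Thus $1\le K'\le K$ for large $m$.

*Step 1: the parameter set.* Define $\gamma$ by $\gamma^{d(K+1)}=2/3$. Divide $[0,1]^d$ into cubes of side $\ell_0$ and shrink each about its centre by the factor $\gamma$. These are the nodes of level $0$, or roots. Divide each node of level $l<K$ into $B^d$ equal cubes and shrink them by $\gamma$ to obtain the nodes of level $l+1$. The nodes of level $K$ are the leaves. They have total volume $2/3$, and distinct nodes of level $l$ are at distance at least $c\ell_l$.

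Let $\mathcal X$ be the set of leaves in one root. For $x\ne x'$, let $l(x,x')$ be the first level at which they lie in different nodes, and put $l(x,x)=\infty$. For a function $\psi$ on $\mathcal X$ define

$$\|\psi\|_s=\max_x\frac{|\psi(x)|}{\ell_0^s}+\max_{x\ne x'}\frac{|\psi(x)-\psi(x')|}{\ell_{l(x,x')}^s}.$$

Two properties will be used. If $|\psi|\le1$ and $\psi$ is constant on the nodes of level $l$, then $\|\psi\|_s\le3\ell_l^{-s}$. If $\|a\|_s\le1$, then $\|\psi\,v(t,a(\cdot))\|_s\le C\|\psi\|_s$.

Let $\Xi$ be the set of pairs $\omega=(f,a)$ with $f:\mathcal X\to[1,2]$ and $\|a\|_s\le\epsilon_0$. Choose such a pair in every root. For a small constant $\epsilon_0$, the function $a$ has a small Hölder constant on the union of all leaves, and so defines an admissible $\mu$. The design density is proportional to $f$ on the leaves and is zero elsewhere. It is bounded by $3$.

*Step 2: reduction to one root.* Replace the sample by a Poisson sample in which the $U_i$ have intensity $3nf$ on the leaves. The total intensity is at least $2n$, so there are at least $n$ points with probability tending to one. Given their number, the points are an independent sample from an admissible law. It therefore suffices to prove the lower bound, in probability, for the Poisson sample. In this model the roots are independent.

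Put $\tau=2n\ell_0^d\le2n^{-1/m}$. Positions within a leaf carry no information. The data in a root are thus a number $k\ge0$ and a randomly ordered list $(x_i,w_i)_{i\le k}$ of leaves and values of $W$. Let $\nu$ be the measure whose $k$th component is $\tau^k/k!$ times the $k$-fold product of the uniform law on $\mathcal X$ and counting measure on the vertices. The data have $\nu$-density $e^{-\tau\bar f}\mathcal L_{t,\omega}$, where $\bar f$ is the average of $f$ and

$$\mathcal L_{t,\omega}=\prod_{i=1}^kf(x_i)P_{\mu(x_i)}(w_i),\qquad\mu(x)=(a(x),g(t,a(x))).$$

Let $\mathcal L_0$ and $\mathcal L_\Delta$ be convex combinations of the functions $\mathcal L_{0,\omega}$ and $\mathcal L_{\Delta,\omega}$, respectively. Reweight the two mixing laws by $e^{\tau\bar f}$. This gives two priors whose mixture densities are $\mathcal L_0$ and $\mathcal L_\Delta$, normalized. Both normalizing constants are at least one.

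Let $\mathcal H$ be the space of symmetric functions in $L^2(\nu)$ restricted to $k\le m+1$. On this range $\mathcal L_{t,\omega}$ is bounded below, and the range $k>m+1$ has mass $O(\tau^{m+2})$. So the squared Hellinger distance between the two mixtures is at most

$$C\|\mathcal L_0-\mathcal L_\Delta\|_{\mathcal H}^2+C\tau^{m+2}. \tag{A.5}$$

We shall apply Lemma 2 with $T_0=1\{k=0\}$. Steps 3–5 verify (A.1).

*Step 3: consequences of a bound on the mean.* Fix $T\in\mathcal H$ and $t$, and put $S=\sup_{\omega}|\langle T,\mathcal L_{t,\omega}\rangle|$. Let $E_x$ denote the uniform average over $x\in\mathcal X^k$. Then

$$\langle T,\mathcal L_{t,\omega}\rangle=\sum_{k\le m+1}E_x\Big\{\prod_if(x_i)\,\Gamma_k(x;t,a)\Big\},\qquad \Gamma_k(x;t,a)=\mathcal M_x\{\mu(x_1),\dots,\mu(x_k)\}.$$

Here $\mathcal M_x$ is affine in each of its $k$ arguments, and its coefficients are $O(\tau^k\max_w|T(x,w)|)$.

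Let $\phi_1,\dots,\phi_k$ be functions on $\mathcal X$ bounded by one. Substitute $f=z_0+\sum_iz_i\phi_i$. The result is a polynomial in $z$ of degree at most $m+1$, bounded by $S$ on a fixed box around $(3/2,0,\dots,0)$. All its coefficients are therefore $O(S)$. By symmetry, the coefficient of $z_1\cdots z_k$ gives

$$\Big|E_x\Big\{\prod_i\phi_i(x_i)\,\Gamma_k(x;t,a)\Big\}\Big|\le CS\qquad\text{whenever }\|a\|_s\le\epsilon_0 . \tag{A.6}$$

Next let $\partial_\psi$ denote the derivative with respect to $a$ in the direction $\psi$. Fix an integer $J_0>\max\{3,d/s\}$ and put $S'=S+\ell_0^{sJ_0}\|T\|$. We claim that, for $j\le3$ and $\|a\|_s\le\epsilon_0$,

$$\Big|E_x\Big\{\prod_i\phi_i(x_i)\,\partial_{\psi_1}\cdots\partial_{\psi_j}\Gamma_k(x;t,a)\Big\}\Big|\le CS'\prod_{r\le j}\|\psi_r\|_s . \tag{A.7}$$

To prove this, assume $\|\psi_r\|_s\le1$ and replace $a$ in (A.6) by $z_0a+\sum_rz_r\psi_r$, with $|z_r|\le1$. All these functions are $O(\ell_0^s)$ pointwise. So the resulting function of $z$ differs from its Taylor polynomial of degree $J_0-1$ by $O(\ell_0^{sJ_0}\|T\|)$, together with its derivatives up to order three. By (A.6) it is $O(S)$ on the box $|z_0|\le1/2$, $|z_r|\le\epsilon_0/6$. Hence the coefficients of the polynomial are $O(S')$. Differentiating at $(1,0,\dots,0)$ proves (A.7). By multilinearity, (A.7) also holds for complex $\phi_i$ and $\psi_r$.

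We now let the directions depend on the configuration. Call the matrix $(l(x_i,x_{i'}))_{i,i'}$ the *pattern* of $x$. The number of patterns is bounded. Fix a pattern $\mathcal P$, an index $i_0$ and levels $l_1,\dots,l_j$. Let $\chi_r$ be the indicator of the node of level $l_r$ that contains $x_{i_0}$. Let $\zeta$ be either the constant field $e$ or the field $v(t,a(\cdot))$. Then

$$\Big|E_x\Big\{1_{\mathcal P}(x)\prod_i\phi_i(x_i)\,\partial_{\chi_1\zeta}\cdots\partial_{\chi_j\zeta}\Gamma_k\Big\}\Big|\le CS'\prod_{r\le j}\ell_{l_r}^{-s}. \tag{A.8}$$

Indeed, attach independent random signs $\sigma$ to the nodes of level $l$. The indicator that $x$ and $x'$ lie in the same node of that level equals $E\sigma(x)\sigma(x')$. The function $1_{\mathcal P}$ is a polynomial of bounded size in such indicators, and each $\chi_r$ is one of them. Use an independent family of signs for every factor. The average in (A.8) then becomes a bounded sum of expectations of averages as in (A.7), with $\psi_r=\sigma_r\zeta$. Since $\|\psi_r\|_s\le C\ell_{l_r}^{-s}$, (A.8) follows.

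*Step 4: two identities.* Let $Y_i$ be the derivative of $\mathcal M_x$ with respect to the $y$-coordinate of its $i$th argument. Write $\dot g_i$, $q_i$ and $c_i$ for the values of $\partial_tg$, $q(e)$ and $c(v)$ at $(t,a(x_i))$. Each of these three is a bounded function of $x_i$ alone, and $q_i$ and $c_i$ are bounded away from zero. We have

$$\partial_t\Gamma_k=\sum_{i}\dot g_iY_i .$$

Suppose first that observation $i$ is alone in its leaf, and let $\chi$ be the indicator of that leaf. Since $\mathcal M_x$ is affine in its $i$th argument,

$$\partial_{\chi e}^2\Gamma_k=2q_iY_i .$$

By (A.8), for every pattern in which $i$ is alone in its leaf,

$$\Big|E_x\Big\{1_{\mathcal P}\prod_{i'}\phi_{i'}(x_{i'})\,Y_i\Big\}\Big|\le CS'\ell_K^{-2s}. \tag{A.9}$$

Suppose next that $x_1=x_2$ and that every other observation is alone in its leaf. For scalar functions $z,z',z''$ on $\mathcal X$ put

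$$\Theta[z,z',z'']=\tfrac16\,\partial_{zv}\partial_{z'v}\partial_{z''v}\Gamma_k .$$

Because $q(v)=0$, the Taylor expansion of $\mu(x_i)$ in the direction $v$ has no quadratic term, and its cubic term is $c_ie_y$. Since $\mathcal M_x$ is multi-affine,

$$\Theta[z,z,z]=\sum_ic_iY_i\,z(x_i)^3+\sum_{i<i'<i''}Y_{ii'i''}\,z(x_i)z(x_{i'})z(x_{i''}) \tag{A.10}$$

for some coefficients $Y_{ii'i''}$.

For $r=1,2,3$, let $l_r$ be the least level at which the node containing $x_1$ contains fewer than $r$ of $x_3,\dots,x_k$. Let $\chi_r$ be the indicator of that node. Then $l_1\ge l_2\ge l_3$, and these levels are determined by the pattern. Among the observations, $\chi_1$ is nonzero only at 1 and 2. The difference $\chi_2-\chi_1$ is nonzero at no more than one observation, and $\chi_3-\chi_1$ at no more than two.

Apply the trilinear form $\Theta$ to the polynomial identity

$$\chi_1^3=6\chi_1\chi_2\chi_3-3\chi_2^2\chi_3-3\chi_1\chi_3^2+\chi_3^3-(\chi_3-\chi_1)^3+3\chi_3(\chi_2-\chi_1)^2 ,$$

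in which the $\chi_r$ are regarded as indeterminates. The second sum in (A.10) needs three distinct observations. It therefore contributes nothing to the left side or to the last two terms. We obtain

$$c_1(Y_1+Y_2)=6\Theta[\chi_1,\chi_2,\chi_3]-3\Theta[\chi_2,\chi_2,\chi_3]-3\Theta[\chi_1,\chi_3,\chi_3]+\Theta[\chi_3,\chi_3,\chi_3]-\sum_{i>2}n_ic_iY_i ,$$

where $n_i=(\chi_3-\chi_1)(x_i)-3(\chi_2-\chi_1)(x_i)$ is determined by the pattern.

In each of the four $\Theta$ terms, the levels add up to at most $l_1+l_2+l_3$. Divide by $c_1$, and use (A.8) for these terms and (A.9) for the last sum. This gives

$$\Big|E_x\Big\{1_{\mathcal P}\prod_i\phi_i(x_i)\,(Y_1+Y_2)\Big\}\Big|\le CS'\big(\ell_0^{-3s}B^{s(l_1+l_2+l_3)}+\ell_K^{-2s}\big). \tag{A.11}$$

The same bound holds with any two indices in place of 1 and 2.

*Step 5: the Bernstein inequality.* Call a pattern *good* in either of two cases:

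- all observations are alone in their leaves;
- one leaf contains exactly two observations, all others are alone, and $l_1+l_2+l_3\le K'$.

By the definitions of $K$ and $K'$, both $\ell_K^{-2s}$ and $\ell_0^{-3s}B^{sK'}$ are at most $B^{sR}$. Also $\dot g_1=\dot g_2$ when $x_1=x_2$. So by (A.9) and (A.11), the good patterns contribute at most $CB^{sR}S'$ to $|\partial_t\langle T,\mathcal L_{t,\omega}\rangle|$.

We bound the probability of the remaining patterns under $E_x$. A leaf with three observations, or two leaves with two each, occurs with probability $O(B^{-2dK})$. A single leaf with two observations occurs with probability $O(B^{-dK})$.

In the latter case, if $l_r\ge1$, the node of level $l_r-1$ containing the pair contains at least $r$ other observations. We can therefore choose distinct observations, one for each such $r$, lying in these nodes. This has conditional probability $O(B^{-d\sum_r(l_r-1)_+})$, which is $O(B^{-d(K'-2)})$ when $l_1+l_2+l_3>K'$.

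Since $K'\le K$, the patterns that are not good have probability $O(B^{-d(K+K'-2)})$. By the Cauchy–Schwarz inequality, they contribute at most $C\tau^{1/2}B^{-d(K+K'-2)/2}\|T\|$. Thus (A.1) holds with

$$\Lambda=CB^{sR},\qquad\rho=C\tau^{1/2}B^{-d(K+K'-2)/2}+\Lambda\ell_0^{sJ_0}.$$

*Step 6: conclusion.* Take $\Delta=c_2B^{-sR}$ with $c_2$ small, so that $\Lambda\Delta\le1/2$. Lemma 2 and (A.5) provide two priors on $\Xi$. Use them independently in the $\ell_0^{-d}$ roots. The squared Hellinger distance between the two mixtures for the whole sample is at most

$$C\ell_0^{-d}\big(\Delta^2\rho^2+\tau^{m+2}\big)\le Cn\Delta^2B^{-d(K+K'-2)}+C\ell_0^{2sJ_0-d}+Cn\tau^{m+1}.$$

The last two terms tend to zero. For the first, use $n\le B^{dm}$ and $K+K'\ge3R/2-4m-5$. By (A.4) it is at most

$$Cc_2^2\,B^{d(5m+7)-R(4s+3d)/2}\le Cc_2^2 .$$

For small $c_2$ the two mixtures are thus close in total variation, while their values of $\theta$ differ by $\Delta$. Le Cam's bound gives

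$$\mathcal R_n\ge c\Delta\ge c\,n^{-sR/(dm)}.$$

Finally, $sR/(dm)\to10s/(4s+3d)$ as $m\to\infty$. ∎

### Proof of Theorem 3

The set where $q\ne0$ is open. Together with the interior of its complement, which is the set of type I points, it is dense. Within the set where $q\ne0$, the type III points form an open set, and the interior of their complement is the set of type II points. This proves the first assertion.

All the lower bounds follow from Theorem 2, and the upper bound for type III follows from Theorem 1.

For type II, multiplication by $q$ is injective and depends smoothly on the point. So the quotient $c/q$ is smooth. By the formulas in the proof of Lemma 1, there is a smooth $w_1$ such that $F_3+w_1F_2$ vanishes on the hyperplane $F_1=0$. Dividing by $F_1$ gives a smooth $w_2$. Thus the quadric condition holds on a small ball, and Theorem 1 applies.

For type I, $g(t,\cdot)$ is affine near $0$. Each level set in the ball $\mathcal K$ is therefore convex, and $F(EW)=\theta$. Applying the extended function $F$ to the sample mean of $W$ gives an error of order $n^{-1/2}$. ∎

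### Proof of Theorem 4

Condition on the small cube containing each $U_i$ and on pilots satisfying (A.2). In a block, the $U_i$ are then independent and uniform on the small cube. Let $b$ be the average of $\mu$ over that cube.

The variables $W_4,\dots,W_{J+3}$ have mean $b$. Hence, up to $O(n^{-1})$, the mean of (2.5) can be computed from the terms of (2.2) at this fixed $b$.

Write $\operatorname{av}$ for the average over the small cube, and let $\bar\mu(u)$ be the average of $\mu$ over the cube of side $h_2$ containing $u$. By the calculation leading to (A.3), the first term of (2.5) has mean

$$\theta-\operatorname{av}F_3(\mu-b)+O(h_1^{2s}+D^4).$$

The second term has mean $\operatorname{av}F_3(\bar\mu-b)$.

In the difference between these two averages, the term linear in $\mu-\bar\mu$ integrates to zero. The difference is therefore

$$O(Dh_2^{2s})=O(D^2h_1^s)=O(D^4+h_1^{2s}).$$

So the bias is $O(n^{-\lambda_2})$. The variance of (2.5) is $O\{(H/h_1)^d\}$, and there are at least $cn$ independent blocks. The variance of the average is thus $O(n^{-2\lambda_2})$. ∎

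### Proof of Theorem 5

Let $W$ consist of the distinct entries of $VV^T$ and of $VY$. Its conditional mean is $(\Omega,\beta)$, where $\beta=\Omega\,(a_1,\dots,a_p,\theta)^T$. Let $F(\Omega,\beta)$ be the last entry of $\Omega^{-1}\beta$. Conditions (1)–(3) hold. For $p=1$, Cramer's rule shows that $F$ is a ratio of quadratic polynomials. Theorem 1 now gives both upper bounds.

For the lower bounds, let $Y\in\{-1,1\}$ and let $V$ take $p+1$ linearly independent values, which we call groups. Write $\pi_k(u)$ for the probability of group $k$ and $\eta_k(u)$ for the mean of $Y$ in it. The model is saturated, so the conditional mean of $Y$ is linear in $V$.

Let $W$ now consist of $p$ of the group indicators and of the products of $Y$ with all $p+1$ indicators. It takes $2p+2$ affinely independent values in $\mathbb R^{2p+1}$. Let $\mu_0$ correspond to equal $\pi_k$ and to $\eta_k=0$. Near $\mu_0$, the matrix $\Omega$ and the coefficients are smooth functions of $\mu$. So for small $L$ and $\mathcal K$, and large $M$, the laws used in Theorem 2 belong to the class of Example 1.

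For $p=1$, take $X_1=1$ and $Z\in\{0,1\}$, so that $\theta=\eta_2-\eta_1$. On the line $(\pi_1,\pi_2)=(1-z,1+z)/2$, $\pi_k\eta_k=z/2$, we have $F=-2z^2/(1-z^2)$. Theorem 2(ii) applies.

For $p\ge2$, let $(X_1,X_2,Z)$ equal $(1,-1,1)$, $(1,0,0)$ and $(1,1,1)$ in the first three groups. Let it equal $(1,0,0)$ in the remaining groups, and let $X_3,\dots,X_p$ be the indicators of those groups. Then

$$\theta=\tfrac12(\eta_1-2\eta_2+\eta_3).$$

Put $\xi=(-1,0,1,0,\dots,0)$ and $\pi_k=(1+z\xi_k)/(p+1)$. On the line with $\pi_k\eta_k=z\xi_k/(p+1)$ we have $F=-z^2/(1-z^2)$. On the line with $\pi_k\eta_k=z/(p+1)$ we have $F=z^3/(1-z^2)$. So $\mu_0$ is of type III, and Theorem 2(ii) and (iii) apply. ∎
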